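# Multiple Doubly Exponential Solutions and Metastability in Supermarket Models with Local Markovian Arrivals and Phase-Type Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the supermarket model in which each server has its own independent Markovian arrival process (MAP), service is first-come-first-served with phase-type (PH) service times, and a customer joins the shortest of its home queue and $d-1$ randomly chosen queues. For $d\ge2$ and load below one, every mean-field fixed point is doubly exponential, and the fixed point is unique if arrivals are Poisson or service is exponential. We show that uniqueness fails when both assumptions are dropped. For every $d\geq 2$ we construct Markov-modulated Poisson arrivals and Erlang service times, at arbitrarily small loads, with arbitrarily many fixed points. Their mean waiting times can differ by a factor arbitrarily close to $(d+1)/(d-1)$, and the $n$-server system remembers which one it started from for a time exponential in $n$. The same construction yields a universality theorem: after rescaling, the fraction of queues with a waiting customer can follow any smooth scalar nonlinear renewal equation with bounded memory and compactly supported nonlinearity, with a residual that stays small for all time. The examples have very many phases.

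## 1 Introduction

The supermarket model is the basic model of randomized load balancing. Its analysis usually replaces a large system by a differential equation and reads the performance measures from the fixed point. For Poisson arrivals and exponential service, Vvedenskaya, Dobrushin and Karpelevich [16] and Mitzenmacher [14] showed that this fixed point is attracting and has the doubly exponential tail $\rho^{(d^k-1)/(d-1)}$. Luczak and McDiarmid [13] proved that the finite system mixes rapidly from initial states without long queues.

Much of this picture extends to other service laws when arrivals remain Poisson. Bramson, Lu and Prabhakar [5, 6] proved convergence of the equilibria to a unique limit for decreasing hazard rates, and for general service laws at small load. Van Houdt [15] proved global attraction for hyperexponential service. Aghajani and Ramanan [2] obtained the limit equations for general service laws, and Agarwal and Ramanan [1] characterized their invariant states and proved uniqueness for $d=2$.

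Li and Lui [11] asked what happens when MAPs and PH service times are combined; see also [12]. They proposed that the doubly exponential fixed point need not be unique, and posed the problem of finding all such solutions. Their evidence consists of two expressions for Poisson input, and it does not establish the claim. In their Erlang example the first expression has $\pi_1T^0=0$, whereas their balance equation requires $\pi_1T^0=\lambda$.

Their paper describes a single central MAP. However, its state vector attaches an arrival phase to every queue, and for $d=1$ it treats the servers as independent MAP/PH/1 queues. We adopt this second reading and give each server its own arrival stream, as in the load sharing model of Eager, Lazowska and Zahorjan [7]. We make no claim about a central MAP.

Multiple equilibria are known in loss networks [3, 9] and in multi-hop networks with mobile servers [4]. In those systems congestion changes the amount of work that is admitted or performed. Here the servers are identical, no customer is lost, and each customer is served once. We know of no earlier example of several fixed points in a supermarket model with these properties. The general idea of programming a queueing system through deterministic timing appears, for multiclass networks, in Gamarnik and Katz [8]. Our tagged queue is the cavity process of [5, 6], and our finite-time approximation follows Kurtz [10].

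We obtain three results, each for every $d\ge2$.

1. At loads below one, fixed points exist and are all doubly exponential. Poisson arrivals or exponential service implies uniqueness (Theorem 1).
2. For suitable MAPs and Erlang service times of arbitrarily small load, there are arbitrarily many fixed points, and the finite system is metastable (Theorem 2). Thus the small-load uniqueness theorem of [5] has no analogue that is uniform over local MAPs.
3. Models of the same kind reproduce, to any accuracy, every smooth scalar renewal equation with bounded memory and compactly supported nonlinearity (Theorem 3).

Section 2 describes the model, and Section 3 treats its fixed points. Section 4 states the main theorems. Section 5 constructs an idealized arrival process and computes the response of one queue. Section 6 passes to finitely many phases and to the interacting system. Section 7 proves the main theorems, and Section 8 concludes.

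## 2 Supermarket Model Description

There are $n$ servers with infinite buffers. Each has an independent MAP with irreducible descriptor $(C,D)$, stationary vector $\gamma$ and rate $\lambda=\gamma De>0$, where $e$ is a column of ones. Service times are i.i.d. with irreducible PH representation $(\alpha,T)$ and mean $1/\mu$. We write $T^0=-Te$ and assume $\rho=\lambda/\mu<1$.

A customer has $d\ge2$ candidates: its home server and $d-1$ independent uniform draws from the $n$ servers. It joins a candidate with the fewest customers, and ties are broken uniformly. Service is first-come-first-served. For Poisson arrivals this is exactly the classical supermarket model.

The *level* of a server is its number of customers. We describe a law on single-server states by $S=(S_0,S_1,\dots)$. Here $S_0$ is the law of the arrival phase, and $S_k(i,j)$ is the probability of level at least $k$, arrival phase $i$ and service phase $j$. Put
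$$s_k=S_ke,\qquad f_0=S_0De,\qquad f_k=S_k(De\otimes e)\quad(k\ge1).$$
Thus $f_k$ is the rate of arrivals that find their home at level at least $k$.

An *environment* is any pair of nonnegative nonincreasing sequences $(s_k,f_k)_{k\ge0}$ with $s_0=1$. Given one, set
$$
\begin{aligned}
a_k&=\int_0^1\big(ys_k+(1-y)s_{k+1}\big)^{d-1}dy,\\
b_k&=(d-1)\int_0^1\big(yf_k+(1-y)f_{k+1}\big)\big(ys_k+(1-y)s_{k+1}\big)^{d-2}dy.
\end{aligned}\tag{1}
$$
To interpret these, break ties by independent uniform marks $y$. A server at level $k$ then keeps a home customer with probability $a_k$, and receives customers as a sampled candidate at rate $b_k$. Both quantities are nonincreasing in $k$ and nondecreasing in the environment, and
$$s_k^{d-1}/d\le a_k\le s_k^{d-1},\qquad b_k\le(d-1)f_0s_k^{d-2}.\tag{2}$$

The mean-field equations are $S_0'=S_0(C+D)$ and, for $k\ge1$,
$$S_k'=S_k\big((C+D)\oplus T\big)+S_{k+1}(I\otimes T^0\alpha)+J_{k-1},\tag{3}$$
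where $\oplus$ is the Kronecker sum and
$$J_0=\big(S_0-S_1(I\otimes e)\big)\big((a_0D+b_0I)\otimes\alpha\big),\qquad J_k=(S_k-S_{k+1})\big((a_kD+b_kI)\otimes I\big).$$
The product rule applied in (1) gives
$$J_ke=f_ks_k^{d-1}-f_{k+1}s_{k+1}^{d-1}.\tag{4}$$

If $a_k,b_k$ are computed from a prescribed measurable path of environments, these equations are the forward equations of a single *tagged queue*. A mean-field solution is the law of a tagged queue that is driven by its own environment. A *fixed point* is a constant solution. Since it is a law, it has $s_k\to0$.

Let $S^n(t)$ be the empirical law of the $n$ servers, and let $\|S\|=\sum_k2^{-k}|S_k|_1$. The following lemma is the usual Kurtz approximation.

**Lemma 1.** *Each initial law $S$ has a unique solution $\Phi_tS$, which is Lipschitz in $S$ on bounded time intervals. For $t_1,\eta>0$ there is $c>0$ such that, for all initial states,*
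$$\mathbb P\Big(\sup_{t\le t_1}\|S^n(t)-\Phi_tS^n(0)\|>\eta\Big)\le c^{-1}e^{-cn}.$$

**Proof.** The jump rates are bounded and Lipschitz in total variation, uniformly in $k$. Picard iteration therefore gives a unique solution. For $k\ge2$, the right side of (3) is one fixed polynomial in $S_{k-1},S_k,S_{k+1}$, so the vector field is also Lipschitz in $\|\cdot\|$.

The drift of $S^n$ differs from this field by $O(1/n)$, because a customer may draw its own home. Each coordinate has jumps of size $O(1/n)$ at rate $O(n)$. Its martingale part thus exceeds a fixed positive number before $t_1$ with exponentially small probability. The coordinates with $k>k_0$ contribute $O(2^{-k_0})$ deterministically. Gronwall's inequality finishes the proof. ∎

## 3 Doubly Exponential Solutions

The next theorem shows that the tail shape is always the classical one, and that neither non-Poisson input nor non-exponential service alone can produce a second fixed point. For Poisson input and $d=2$, uniqueness is due to [1].

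**Theorem 1.** *Let $d\ge2$ and $\rho<1$. A fixed point exists. Every fixed point has $s_1=\rho$ and $\log s_k=-\phi d^k+O(1)$ for some $\phi>0$. If arrivals are Poisson, or if service is exponential, the fixed point is unique.*

**Proof.** *Tails.* At a fixed point, $S_0=\gamma$. Put $g_k=S_k(e\otimes T^0)$. Multiplying (3) by $e$ gives $g_k-g_{k+1}=J_{k-1}e$, so $g_{k+1}=f_ks_k^{d-1}$ by (4).

Let $w=(-T)^{-1}e$ and $\bar w=\max_jw_j$. Multiplying (3) by $e\otimes w$ gives $s_k=g_{k+1}/\mu+J_{k-1}(e\otimes w)$. Hence $s_1=\rho$ and $s_k\le\bar wg_k$. Since also $g_k\le Ks_k$ for a constant $K$,
$$K^{-1}f_ks_k^{d-1}\le s_{k+1}\le\bar wf_ks_k^{d-1}.\tag{5}$$

Summing (3) over service phases gives $(C+D)_{ii'}\sum_jS_k(i,j)\le K\sum_jS_k(i',j)$ for $i\ne i'$. By irreducibility, $f_k/s_k$ is bounded away from $0$ and $\infty$. So $\log s_{k+1}=d\log s_k+O(1)$, which yields $\log s_k=-\phi d^k+O(1)$. Here $\phi>0$ because $s_k\to0$.

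*Existence.* Discard customers who would join at level $B$. The resulting finite system has a rest point by Brouwer's theorem, and this point satisfies $g_{k+1}\le f_ks_k^{d-1}$. Take a coordinatewise subsequential limit as $B\to\infty$, and let $S_\infty=\lim_kS_k$. Equation (3) gives $S_\infty((C+D)\oplus(T+T^0\alpha))=0$. The inequality therefore becomes $\mu s_\infty\le\lambda s_\infty^d$, which forces $s_\infty=0$.

*Poisson arrivals.* Let $p_k=S_k-S_{k+1}$ for $k\ge1$, let $p_0=(1-\rho)\alpha$, and let $\lambda_k=\lambda a_k+b_k=\lambda da_k$. Suppose that $s_k$ and $u=\lambda_{k-1}p_{k-1}$ are determined, as they are for $k=1$. The flow from level $k$ to level $k+1$ is
$$y=\lambda_kp_ke=\lambda(s_k^d-s_{k+1}^d).$$
It equals the reverse flow, so $p_k(\lambda_kI-T)=u+y\alpha$. Hence
$$y=\frac{uz}{1-\alpha z},\qquad z=\lambda_k(\lambda_kI-T)^{-1}e.$$
The entries of $z$ are the probabilities that an exponential clock of rate $\lambda_k$ rings before service ends. They are less than one and increase with $\lambda_k$, hence with $s_{k+1}$. The first expression for $y$ is strictly decreasing in $s_{k+1}$, and the second is nondecreasing. Thus $s_{k+1}$ and $p_k$ are determined.

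*Exponential service.* Now (3) reads
$$S_k'=S_k(C+D-\mu I)+\mu S_{k+1}+(S_{k-1}-S_k)(a_{k-1}D+b_{k-1}I).$$
If $S\ge\tilde S$ with equality in some coordinate, then the drift of that coordinate at $S$ is at least its drift at $\tilde S$. To see this, first lower $a,b$ to their values at $\tilde S$. The remaining linear expression has nonnegative off-diagonal coefficients.

Consequently the coordinatewise maximum of two fixed points has nonnegative drift. Summing over all coordinates with (4) gives $\lambda-\mu s_1\ge0$ for this maximum. Both fixed points have $s_1=\rho$, so they have the same $S_1$. Finally, the stationary equation determines $S_{k+1}$ from $S_{k-1}$ and $S_k$. ∎

## 4 Nonuniqueness, Metastability and Universality

An *MMPP/Erlang model* is a model of Section 2 with diagonal $D$ and Erlang service times of mean one. By Little's law, the mean waiting time at a fixed point is $\lambda^{-1}\sum_{k\ge2}s_k$.

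Our first main theorem allows the waiting times of any number of equilibria to be prescribed.

**Theorem 2.** *Let $d\ge2$, $\delta>0$ and*
$$\frac{d-1}{2d}<x_1<\dots<x_q<\frac{d+1}{2d}.$$
*There are an MMPP/Erlang model with $\rho<\delta$, fixed points $\pi^1,\dots,\pi^q$, and $c>0$ with the following properties.*

*(a) At $\pi^i$ we have*
$$|s_2/\rho^d-x_i|\le\delta,\tag{6}$$
*and the mean waiting time lies between $(x_i-\delta)\rho^{d-1}$ and $(x_i+\delta)\rho^{d-1}$. Every fixed point of the model satisfies (6) for some $i$.*

*(b) Every mean-field solution that starts within total variation distance $c$ of $\pi^i$ satisfies (6) at all times.*

*(c) If the $n$ servers start independently with law $\pi^i$, then with probability at least $1-c^{-1}e^{-cn}$ their empirical law satisfies (6) throughout $[0,e^{cn}]$.*

For small $\delta$ the intervals in (6) are disjoint. The $q$ starting laws then remain almost perfectly distinguishable at time $e^{cn}$, although all have doubly exponential tails. For $d=2$, their waiting times can differ by a factor arbitrarily close to three.

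The second main theorem prescribes the dynamics.

**Theorem 3.** *Let $d\ge2$, let $F:[0,1]\times\mathbb R\to\mathbb R$ be smooth with compact support, and let $\delta,\Lambda>0$. There are an MMPP/Erlang model with $\rho<\delta$ and constants $\beta,H>0$ with the following property. Let $y$ be any function on $[-1,0)$ whose absolute value and Lipschitz constant are at most $\Lambda$. Then there is an initial law $\nu$ such that the continuation*
$$y(t)=\beta^{-1}\big(s_2(Ht)/\rho^d-\tfrac12\big),\qquad t\ge0,$$
*along the mean-field solution from $\nu$ satisfies*
$$\Big|y(t)-\int_0^1F\big(v,y(t-v)\big)\,dv\Big|\le\delta\qquad\text{for all }t\ge0.\tag{7}$$
*For some $c>0$, the $n$-server system started from $\nu^{\otimes n}$ satisfies (7) for $Ht\le e^{cn}$ with probability at least $1-c^{-1}e^{-cn}$.*

**Remark 1.** By Gronwall's inequality, $y(t)$ is within $\delta\exp(t\|\partial_yF\|_\infty)$ of the exact solution with the same history. The choice $F(v,y)=k(v)g(y)$ gives delayed feedback with an arbitrary smooth kernel $k$ and an arbitrary smooth compactly supported nonlinearity $g$.

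## 5 A Programmed Arrival Process

When service times equal one, the departure epochs of a server move modulo one only while it is idle. They can therefore store a number.

A large burst of home customers raises a queue to level 2, and raises it to level 3 with a probability that depends on $s_2$. Each third customer removes one idle period. After many bursts, the stored number is thus a measurement of $s_2$. We then supply a long stream of customers whose rate is nearly periodic with period one. The residual service time that they see depends on the stored number, and it determines the new value of $s_2$.

### 5.1 The construction

Fix $\kappa>0$ and a positive Lipschitz function $\omega(v,u)$ on $[0,1]\times\mathbb R$ that has period one in $u$ and satisfies $\int_0^1\omega(v,u)\,du=1$. With $\{\cdot\}$ denoting the fractional part, put
$$\chi(x)=\kappa\big(2+e^{-x^{d-1}}\big),\qquad\Gamma(v,z)=\frac{d-1}{2d}+\frac1d\int_0^1\{z-u\}\,\omega(v,u)\,du.\tag{8}$$
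The function $\Gamma$ is Lipschitz and takes values in $[1/4,3/4]$.

For small $\varepsilon>0$ define
$$M=\lceil\log^2(1/\varepsilon)\rceil,\quad L=4M+2,\quad H=\lceil\varepsilon^{-d(d-1)}\rceil,\quad W=2H,$$
$$P=HM^2/\varepsilon,\qquad\tau=M^{-3},\qquad h=1/(2MH).$$
From now on, asymptotic notation refers to $\varepsilon\to0$. It is uniform, as are the constants $K$, in everything except $d,\kappa,\omega$. Note that $e^{-M/K}$ is smaller than every power of $\varepsilon$.

Given a shift $U\in[0,1)$, the home arrival rate $r$ at position $u\in[0,P)$ is defined in three stages.

* **Reading, $0\le u<L$.** The rate is $dH/\tau$ on the *reading bursts* $[4j+U,4j+U+\tau)$, $1\le j\le M$. It is $dM/\kappa$ elsewhere.
* **Writing, $L\le u<L+H$.** For integers $0\le l<H$ and $0\le j<M$, a *writing burst* of length $h$ starts at $L+l+j/M+lh$ and has rate $M\omega(l/H,j/M)/h$. The rate is zero elsewhere.
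* **Silence, $L+H\le u<P$.** The rate is zero.

The initial position is uniform and advances at unit speed modulo $P$. Each period has an independent uniform shift. We call this stationary rate process the *program*. The integral of the rate is $O(MH)$ over the reading stage and $HM^2(1+O(1/M))$ over the writing stage. So the mean rate is $\varepsilon(1+O(1/M))$. Also $r\le KM^3H$.

The *ideal queue* is the tagged queue with this program and unit service times. Its workload is $V$, and its level is $Q=\lceil V\rceil$. We construct it from a unit-intensity Poisson process of points $(t,w)$, $w\ge0$. A point is a *$k$-point* if
$$w<r(t)a_k(t)+b_k(t).$$
At level $k$ the queue accepts exactly the $k$-points. Every $(k+1)$-point is a $k$-point.

The same construction gives Erlang service of order $m$. In that case $V$, when positive, decreases by $1/m$ at the rings of a Poisson clock of rate $m$.

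We write $X=s_2/\varepsilon^d$ and consider environments with
$$\varepsilon/2\le s_1\le2\varepsilon,\qquad s_2\le2\varepsilon^d,\qquad s_3\le\varepsilon^{d+1/2},\qquad f_0\le2\varepsilon.\tag{A}$$
Under (A), formulas (1) and (2) give
$$a_0=\tfrac1d+O(\varepsilon),\quad a_1\asymp\varepsilon^{d-1},\quad dHa_2=X^{d-1}+o(1),\quad b_0=O(\varepsilon),\quad b_1=O(\varepsilon^{d-1}).$$
Moreover, 3-points have intensity $O(M^3\varepsilon^{1/2})$.

**Lemma 2.** *For unit or Erlang service, let $Y$ be the workload of a queue that has the same service mechanism, starts from $Y(t_0)=V(t_0)$, and accepts all points with $w<1/10$. For small $\varepsilon$, we have $V\le3+Y$ as long as (A) holds, and*
$$\mathbb E\big[e^{Y(t_0+t)}\mid Y(t_0)\big]\le e^{Y(t_0)-0.4t}+2.5.$$

**Proof.** An acceptance at level at most 2 leaves $V\le3$. Every other acceptance also increases $Y$. Service preserves the inequality. Finally, the generator applied to $e^Y$ is at most $1-0.4e^Y$, because $m(1-e^{-1/m})\ge0.63$ and $(\exp(1)-1)/10\le0.18$. ∎

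For the rest of this section, the environment is a deterministic path satisfying (A) on $[t_0,t)$. The ideal queue starts with $V(t_0)\le M$. This workload may depend on the program, but both are independent of the points after $t_0$. We write $\mathbb P^*$ for probability conditional on the program and $V(t_0)$.

Let $N_k(t)$ count the customers who join at level at least $k$ during $(t-M,t]$. Let $E_k(t)$ be the event that some customer present at $t$ joined at level at least $k$, or was present at $t_0$. It contains the event $Q(t)>k$. A customer can stay from $t-M$ to $t$ only if $V(t-M)>M$. Lemma 2 therefore gives
$$\mathbb P^*(E_k(t))\le\mathbb E^*N_k(t)+Ke^{-M},\qquad t\ge t_0+4M.\tag{9}$$

### 5.2 The stored number

Define
$$\chi[X](z)=\kappa\bigg(2+\frac1M\sum_{j=1}^M\exp\Big(-\frac1\tau\int_0^\tau X(z-L+4j+y)^{d-1}dy\Big)\bigg).$$
This depends only on $X$ in $[z-L,z]$, and it equals $\chi(x)$ if $X\equiv x$. The following lemma shows that the queue records this number and retains it throughout the writing stage.

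**Lemma 3.** *Suppose that a period with shift $U$ begins at time $t-u\ge t_0+4M$, where $L+M\le u<L+H$. Put $z=t-u+U+L$. With $\mathbb P^*$-probability $1-o(1)$,*
$$Q(t)\le1\qquad\text{and}\qquad V(t)\equiv\chi[X](z)-u+o(1)\pmod1.$$

**Proof.** Measure time from the beginning of the period. Each of the following events has probability $1-o(1)$.

1. *The queue is empty at time 0.* Apply (9) with $k=0$ to the preceding silence.
2. *The reading stage has no 3-point, and no 1-point outside its bursts.* The expected number of such points is $O(M^4\varepsilon^{1/2})$.
3. *The first $\tau/M^2$ time units of every reading burst contain at least two 1-points and no 2-point.* For each burst, the two expected numbers are at least $1/(K\varepsilon M^2)$ and at most $K/M^2$, respectively.
4. *No interval $[4j+U-1,4j+U-1+\tau]$, $1\le j\le M$, contains a 0-point.* The expected number is $O(M^2\tau)$.
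5. *Every writing burst completed by time $u$ contains a 0-point.* The failure probability is at most $HMe^{-M/K}$.
6. *$Q(u)\le1$.* Apply (9) with $k=1$. The last $M$ time units contain $O(M^3\varepsilon^{d-1})$ 1-points on average.

Let $Z(u')$ be the idle time and $A(u')$ the number of acceptances in $[0,u']$. On the first event,
$$V(u')=A(u')-u'+Z(u').\tag{10}$$
In particular, $Z(u')\equiv u'\pmod1$ whenever the server is idle. It remains to show that $Z(u)=\chi[X](z)+o(1)$.

*Reading.* By event 2, the level never exceeds 3, and outside the bursts the queue accepts customers only when idle. So it empties between consecutive bursts. At the start of a burst, it is idle or holds one customer who arrived during the preceding time unit. By event 4, nobody departs during the burst.

By event 3, exactly one customer joins at level 1 during burst $j$, and $\xi_j$ customers join at level 2. Here $\xi_j$ is the indicator that the burst contains a 2-point. The $\xi_j$ are independent, and $dHa_2=X^{d-1}+o(1)$. Chebyshev's inequality gives
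$$\kappa\Big(3-\frac1M\sum_j\xi_j\Big)=\chi[X](z)+o(1)\quad\text{in probability}.\tag{11}$$

Let $A_0\le L+1$ count the acceptances at level 0 in $[0,L]$ outside the bursts. Its compensator is
$$(M/\kappa)(1+O(\varepsilon))\big(Z(L)-O(M\tau)\big),$$
and the compensated count has variance at most $L+1$. Thus $Z(L)=\kappa A_0/M+o(1)$ in probability. In particular, $Z(L)\le K$ with probability $1-o(1)$.

Let $B$ count the bursts that find the server idle. At their starting times, the values of $Z$ are almost surely distinct, and all are congruent to $U$ modulo one. Hence $B\le Z(L)+1$. Now (10) gives
$$A_0+B+M+\sum_j\xi_j=A(L)=4M+O(1).$$
Together with (11), this proves $Z(L)=\chi[X](z)+o(1)$ in probability.

*Writing.* Choose a multiple $\theta$ of $1/M$ with $Z(L)<\theta\le Z(L)+1/M$. For $0\le l\le H$, let $u_l=\inf\{u':Z(u')>\theta+lh\}$. If $u_l<u$, the server is idle just after $u_l$. So
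$$u_l=L+n_l+\{\theta\}+lh$$
for an integer $n_l$. We have $n_l\ge0$ because $\{\theta\}+lh<1$.

We claim that $n_l\ge l$ whenever $u_l<u$. Since $u_{l+1}\ge u_l+h$, we have $n_{l+1}\ge n_l$. The induction could therefore fail only if $n_{l+1}=n_l=l$. In that case the server is idle throughout $[u_l,u_l+h)$. This interval is a writing burst, which contradicts event 5.

As $u<L+H$, the claim rules out $u_H<u$. Therefore $Z(L)\le Z(u)\le\theta+Hh\le Z(L)+2/M$. ∎

### 5.3 The response

The *output* of a tagged queue at time $t$ is the environment
$$\hat s_k=\mathbb P(Q(t)\ge k),\qquad\hat f_k=\mathbb E[r(t);Q(t)\ge k].$$
We first find the workload seen by home customers.

**Lemma 4.** *Let $t\ge t_0+W$. Uniformly in $t'\in[t-2,t]$ and $y\in[0,1]$,*
$$\mathbb E[r(t');\,y<V(t')\le1]=\varepsilon\int_0^1\!\!\int_0^1\omega(v,u)\,\mathbf 1\big[\{\chi[X](t-vH)-u\}>y\big]\,du\,dv+o(\varepsilon).$$

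**Proof.** The position and shift $(u,U)$ at time $t'$ are uniform on $[0,P)\times[0,1)$. Positions $u<L+M$ contribute $O(\varepsilon/M)$, and silent positions contribute nothing. Lemma 3 applies to all other positions.

Change variables from $(u,U)$ to $(u,z)$, where $z=t'-u+U+L$. Apart from end intervals of length $O(M)$, the variable $z$ ranges over $[t-H,t]$. For fixed $z$, the position $u$ ranges over an interval of length one. On that interval, reduced modulo one, the measure $M^{-2}r\,du$ gives every arc its $\omega(v,u)\,du$-mass up to $O(1/M)$, where $v=(t-z)/H$.

The positions for which $\{\chi[X](z)-u\}$ is within $o(1)$ of $0$, $y$ or $1$ thus have mass $o(1)$. At the other positions, Lemma 3 identifies the event $y<V\le1$ with the stated indicator, up to probability $o(1)$. Integrating over $z$ and using $M^2/P=\varepsilon/H$ proves the lemma. ∎

The case $y=0$ gives $\hat f_1-\hat f_2=\varepsilon+o(\varepsilon)$. Also $\hat f_1\le\hat f_0=\varepsilon+o(\varepsilon)$. We can therefore choose $\sigma=\sigma(\varepsilon)\to0$ so slowly that $1/M=o(\sigma^2)$ and, on $[t-2,t]$,
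$$\hat f_0=\varepsilon+o(\sigma^2\varepsilon),\qquad\hat f_1=\varepsilon+o(\sigma^2\varepsilon),\qquad\hat f_2=o(\sigma^2\varepsilon).\tag{12}$$

For $0<\theta\le1$, let $\mathcal B_\theta$ be the set of environments with
$$\max(|f_0-\varepsilon|,|f_1-\varepsilon|,f_2)\le\theta\sigma^2\varepsilon,\quad|s_1-\varepsilon|\le\theta\sigma\varepsilon,\quad s_2\le2\theta\varepsilon^d,\quad s_3\le\theta\varepsilon^{d+1/2}.$$
These environments satisfy (A). We say that a law lies in $\mathcal B_\theta$ if its environment does. Define
$$\mathcal RX(t)=\int_0^1\Gamma\big(v,\chi[X](t-vH)\big)\,dv.$$

**Proposition 1.** *Let $t\ge t_0+W$. Under (A), the output at time $t$ satisfies (12). If the environment lies in $\mathcal B_1$ on $[t_0,t)$, then also*
$$\hat s_1=\varepsilon+O(\sigma^2\varepsilon),\qquad\hat s_2=\varepsilon^d\big(\mathcal RX(t)+o(1)\big),\qquad\hat s_3=O(M^3\varepsilon^{d+1}).\tag{13}$$
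*In particular, the output then lies in $\mathcal B_{1/2}$ for small $\varepsilon$.*

**Proof.** Only (13) remains. We have $\mathbb EN_k(t')\le\int_{t'-M}^{t'}(\hat f_0a_k+\hat s_kb_k)$. Apply this with (2) and (9), successively for $k=0,1,2$. At times after $t_0+6M$, we obtain
$$\mathbb P(E_0)=O(M\varepsilon),\qquad\mathbb P(E_1)=O(M^2\varepsilon^d),\qquad\mathbb P(E_2)=O(M^3\varepsilon^{d+1}).$$
The last estimate bounds $\hat s_3$.

In $\mathcal B_1$, formula (1) gives
$$b_0=\varepsilon(1+O(\sigma^2)),\qquad a_1=\varepsilon^{d-1}\big(\tfrac1d+o(1)\big),\qquad b_1=\varepsilon^{d-1}\big(\tfrac{d-1}d+o(1)\big).$$
Let $t'\in[t-1,t]$ and $y\in[0,1]$. Outside $E_1(t')$, we have $y<V(t')\le1$ exactly when a customer joined at level 0 during $(t'-1+y,t']$. There is at most one such customer. By (12), the mean rate of these acceptances is
$$a_0(\hat f_0-\hat f_1)+b_0(1-\hat s_1)=\varepsilon(1+O(\sigma^2)).$$
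Hence
$$\mathbb P(y<V(t')\le1)=\varepsilon\big(1-y+O(\sigma^2)\big).\tag{14}$$
The case $y=0$ gives the estimate for $\hat s_1$.

Outside $E_2(t)$, we have $Q(t)\ge2$ exactly when a customer joined at level 1 at some time $t-y$ and found a workload greater than $y$. Again there is at most one such customer. Therefore
$$\hat s_2=\int_0^1\mathbb E\big[(ra_1+b_1)(t-y);\ y<V(t-y)\le1\big]\,dy+O(M^3\varepsilon^{d+1}).$$
By (14), the term with $b_1$ equals $\varepsilon^d\big(\frac{d-1}{2d}+o(1)\big)$. By Lemma 4, the term with $a_1$ equals
$$\frac{\varepsilon^d}d\int_0^1\!\!\int_0^1\omega(v,u)\{\chi[X](t-vH)-u\}\,du\,dv+o(\varepsilon^d).$$
Their sum is the expression in (13). Since $\Gamma\le3/4$, the output lies in $\mathcal B_{1/2}$. ∎

## 6 Finite Representations and Long Time Intervals

In this section we replace the ideal queue by an MMPP/Erlang queue, and then let the queues generate their own environment.

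### 6.1 Finitely many phases

Take Erlang service of order $m$ and mean one. Let the arrival phase be $(i,l)\in\{0,\dots,m-1\}^2$. The coordinate $i$ advances cyclically at rate $m/P$, and $l$ is resampled uniformly whenever $i$ returns to 0. In phase $(i,l)$, the arrival rate is that of the program at position $iP/m$ with shift $l/m$. This MMPP is irreducible, and $\gamma$ is uniform.

Put $\zeta=e^{-M/2}$. Call a law *regular* if $\mathbb P(V>M)\le\zeta$ and its arrival phase law is within $\zeta$ of $\gamma$ in total variation.

**Proposition 2.** *For each small $\varepsilon$ one can choose $m$ so that $\rho=\varepsilon+o(\sigma^2\varepsilon)$ and Proposition 1 holds for the tagged MMPP/Erlang queue, whenever its law at $t_0$ is regular and $W\le t-t_0\le W+1$.*

**Proof.** Change the initial state on an event of probability at most $2\zeta$, so that its arrival phase has law $\gamma$ and $V(t_0)\le M$. This changes the output by $O(\zeta M^3H)=o(\varepsilon^{d+1})$.

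Fix $\varepsilon$ and let $m\to\infty$. Couple the MMPP to the program by rounding its initial position and its shifts. The rate profile is bounded and almost everywhere continuous. The law of large numbers for the phase clock therefore gives
$$\mathbb E|r^{(m)}(t')-r(t')|\to0,$$
uniformly in $t'\in[t_0,t_0+W+1]$. Drive both queues by the same points, from the same workload. Only points with $w\le\max r+1$ matter. Their number is finite, and they depend on neither $m$ nor the environment.

Consider the first point on which the two queues decide differently. The probability that it exists and finds them at equal levels is at most $\mathbb E\int|r^{(m)}-r|$, which tends to zero.

Until that point, corresponding departure times differ by an amount that tends to zero in probability, by the law of large numbers for the service clock. The levels can thus differ only in vanishing neighbourhoods of ideal departure times. In the initial busy period, those times are congruent modulo one to $t_0+V(t_0)$. Afterwards, each is congruent to the time of an earlier point. With probability tending to one, no point falls in a neighbourhood of either kind, and $t$ falls in none of the second kind.

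Finally, the initial busy period lasts until $t-1$ with probability at most $Ke^{-M}$. Indeed, $[t_0+3M,t-1]$ contains a silent interval of length $2M$. Except with probability $Ke^{-M}$, the workload at its start is at most $M$ by Lemma 2, and it contains fewer than $M$ 0-points. The queue then empties.

All these bounds are uniform in the environment and the initial law. For large $m$, the two outputs therefore differ by at most $\varepsilon^{d+1}$, and so do the mean arrival rates. This error is absorbed in (12) and (13). ∎

### 6.2 The interacting system

Fix this MMPP/Erlang model. A *history* is a path of environments in $\mathcal B_{1/2}$ on $[-W,0)$ for which $t\mapsto X(Ht)$ has Lipschitz constant at most a fixed number. The error terms below may depend on that number.

Run the tagged queue in a history from time $-W$, starting with arrival phase law $\gamma$ and $\mathbb Ee^V\le100$. Let $\nu$ be its law at time 0. The next proposition controls the system started from $\nu$.

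**Proposition 3.** *Continue the history by the environment of $\Phi_t\nu$. Then, uniformly in $t\ge0$,*
$$X(t)=\int_0^1\Gamma\big(v,\chi(X(t-vH))\big)\,dv+o(1).\tag{15}$$
*For each small $\varepsilon$ there is $c>0$ such that (15) also holds in the following two cases:*

* *for all $t\ge0$, along any solution that starts within total variation distance $c$ of $\nu$;*
* *for $t\le e^{cn}$, with probability at least $1-c^{-1}e^{-cn}$, in the $n$-server system started from $\nu^{\otimes n}$.*

**Proof.** *Step 1: the solution from $\nu$.* As long as (A) holds, the arrival phase has law $\gamma$, and Lemma 2 gives $\mathbb Ee^V\le K$. So the law stays regular.

If the environment lies in $\mathcal B_1$ on $[-W,t)$, where $t\ge0$, Proposition 2 puts $\Phi_t\nu$ in $\mathcal B_{1/2}$. By continuity, the solution stays in $\mathcal B_1$ for some further time. Hence it remains in $\mathcal B_{1/2}$ forever, and
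$$X(t)=\mathcal RX(t)+o(1),\qquad t\ge0.\tag{16}$$

*Step 2: approximate solutions.* Choose $\eta>0$ so that a change of $\eta$ in $\|\cdot\|$ changes each of $s_1,s_2,s_3,f_0,f_1,f_2$ by at most $\varepsilon^{d+1}$. For small $\varepsilon$, this is less than a quarter of each tolerance in $\mathcal B_1$. Suppose that a path of laws $S(t)$ has the following properties, for all integers $0\le l\le t_1$:

1. $\|S(t)-\Phi_t\nu\|\le\eta$ for $0\le t\le W$.
2. $\|S(l+t)-\Phi_tS(l)\|\le\eta$ for $0\le t\le W+1$.
3. $S(l)$ is regular if (A) has held on $[0,l]$.

We show that $S$ lies in $\mathcal B_{3/4}$ and satisfies (16) up to time $t_1$. We use the fact that $\mathcal R$ is Lipschitz in the supremum norm on $[0,2]$-valued functions, uniformly in $\varepsilon$.

The assertion holds on $[0,W]$ by Step 1. Suppose that it holds on $[0,l+W]$. Then $S(l)$ is regular, and $\Phi_tS(l)$ lies in $\mathcal B_1$ for $t\le W$. By Proposition 2 and the continuity argument of Step 1, this solution lies in $\mathcal B_{1/2}$ and satisfies (16) for $W\le t\le W+1$. Property 2 now gives the assertion on $[l+W,l+W+1]$. The error does not accumulate, because each step applies Proposition 2 afresh.

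*Step 3: verification of the three properties.* For a solution started close to $\nu$, property 1 follows from Lemma 1, and property 2 is trivial. The arrival phase and the workload $Y$ of Lemma 2 form a Markov process that does not depend on the environment. Its law thus stays within the initial total variation distance of the law started from $\nu$. Under the latter,
$$\mathbb P(Y>M-3)\le Ke^{-M}\le\zeta/2$$
at all times. This gives property 3.

Now consider $n$ servers. Since $D$ is diagonal, arrivals do not change phases. A server at level $k$ with current home rate $r$ accepts customers at rate exactly $ra_k+b_k$, computed from the empirical environment. So we may construct the system from $n$ independent sets of points, service clocks and phase processes.

The $n$ pairs consisting of the arrival phase and $Y$ are then i.i.d., and $V\le3+Y$ at every server until (A) fails. By Hoeffding's inequality, property 3 fails at any given $l$ with exponentially small probability, uniformly in $l$. The same is true of property 2, by Lemma 1 and the Markov property. It is also true of property 1, by Lemma 1 and Hoeffding's inequality for $S^n(0)$. A union bound permits $t_1=e^{cn}$ for small $c$.

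*Step 4: removal of the averaging.* Write
$$\mathcal RX(t)=\frac1H\int_{t-H}^t\Gamma\Big(\frac{t-z}H,\chi[X](z)\Big)dz.$$
This function of $t$ has Lipschitz constant $O(1/H)$. By (16), $X$ therefore varies by $o(1)$ on intervals of length $L$ in positive time. The same holds for the history by assumption. Hence $\chi[X](z)=\chi(X(z))+o(1)$ for $z\notin[0,L]$. The exceptional interval contributes $O(L/H)$, and (15) follows. ∎

## 7 Proofs of the Main Theorems

It remains to choose $\kappa$ and $\omega$.

### 7.1 Proof of Theorem 2

Choose $0<\delta_1\le\min(\delta,1)/4$ smaller than a third of every gap $x_{i+1}-x_i$. Let $F:[0,2]\to[x_1,x_q]$ be the continuous staircase that rises linearly from $x_{i-1}$ to $x_i$ on $[x_i-2\delta_1,x_i-\delta_1]$, for $2\le i\le q$, and is constant elsewhere. It has two properties:

* $F=x_i$ on $[x_i-\delta_1,x_i+\delta_1]$.
* If $|x-F(x)|\le\delta_1$, then $x$ is within $2\delta_1$ of some $x_i$.

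*Choice of the program.* Write $F=\frac{d-1}{2d}+g/d$, so that $g$ is continuous and nondecreasing with values in $[0,1]$. The function $\chi$ is strictly decreasing and maps $[0,2]$ into $(2\kappa,3\kappa]$. So there is a random variable $u\in[\kappa,4\kappa]$, with no atoms in $(\kappa,4\kappa)$, such that $\mathbb P(u>\chi(x))=g(x)$ on $[0,2]$. For $\kappa<1/4$,
$$\mathbb E\{\chi(x)-u\}=g(x)+\mathbb E(\chi(x)-u),$$
and the last term has absolute value at most $2\kappa$.

Take $\kappa$ small. Let $\omega$, independent of $v$, be the convolution of the law of $u$ with a sufficiently narrow wrapped Gaussian. Then $G(x)=\Gamma(v,\chi(x))$ satisfies $|G-F|\le\delta_1/4$ on $[0,2]$. Take $\varepsilon$ so small that the $o(1)$ errors in (13) and (15), for constant histories, are at most $\delta_1/4$.

*Existence of the fixed points.* Let $\mathcal K_i$ be the set of environments in $\mathcal B_{1/2}$ with $|X-x_i|\le\delta_1$. It is nonempty, convex and compact in the product topology.

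In any constant environment satisfying (A), the tagged queue has a unique stationary law. Indeed, Lemma 2 gives tightness, and a fixed empty state is accessible from every state. This law has $\mathbb Ee^V\le2.5\exp(3)<100$ and is regular. It depends continuously on the environment, by uniform tightness, continuity of the rates, and uniqueness.

By Proposition 2, the map from an environment to its stationary output sends $\mathcal K_i$ into itself. The Schauder–Tychonoff theorem gives a fixed point of this map. The corresponding stationary law is a fixed point $\pi^i$ of the model.

*Location of all fixed points.* For Erlang service, $\bar w=1$. By Theorem 1 and (5), every fixed point satisfies $s_1=f_0=\rho$ and $s_{k+1}\le\rho s_k^{d-1}$. So it satisfies (A), and by the preceding paragraph it is regular. Estimate (12) now places it in $\mathcal B_1$. Then (13) gives $|X-F(X)|\le\delta_1/2$, so $X$ is within $2\delta_1$ of some $x_i$.

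Also $\sum_{k\ge2}s_k=s_2(1+O(\varepsilon))$. Since $\rho/\varepsilon\to1$, part (a) follows for small $\varepsilon$.

*Trapping.* Apply Proposition 3 with the constant history of $\pi^i$ and with $\nu=\pi^i$. Suppose that $|X-x_i|\le\delta_1$ before some time $t_*\ge0$. For $t_*\le t\le t_*+\delta_1H/4$, the integral in (15) is within $\delta_1/2$ of $x_i$. Hence $|X(t)-x_i|\le3\delta_1/4$. By induction, $|X-x_i|\le\delta_1$ for as long as (15) holds. This proves (b) and (c). ∎

### 7.2 Proof of Theorem 3

Choose $R>\max(\Lambda,\|F\|_\infty+1)$ such that $F(v,y)=0$ for $|y|\ge R$. Take $\kappa$ so large that $|\chi'|\ge2d\|\partial_yF\|_\infty$ on $[1/4,3/4]$. Then take $\beta>0$ so small that $\beta R\le1/4$ and the arc
$$\chi\big([\tfrac12-\beta R,\tfrac12+\beta R]\big)$$
has length less than $1/2$.

Define a smooth function $\psi(v,z)$, of period one in $z$, by
$$\psi\big(v,\chi(\tfrac12+\beta y)\big)=d\beta F(v,y),\qquad|y|\le R,$$
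and by $\psi=0$ off this arc. Then $|\partial_z\psi|\le1/2$. The functions $\psi(v,z)$ and $\psi(v,z+\frac12)$ have disjoint supports. So
$$\omega(v,z)=1-\partial_z\psi(v,z)+\partial_z\psi(v,z+\tfrac12)$$
is smooth, positive, and has integral one over a period.

The function $z\mapsto\int_0^1\{z-u\}\omega(v,u)\,du$ has derivative $1-\omega(v,z)$ and mean $1/2$. Consequently
$$\Gamma(v,z)=\tfrac12+\tfrac1d\big(\psi(v,z)-\psi(v,z+\tfrac12)\big).$$
It follows that $|\Gamma-\frac12|\le\beta\|F\|_\infty$ everywhere, and that
$$\Gamma\big(v,\chi(\tfrac12+\beta y)\big)=\tfrac12+\beta F(v,y),\qquad|y|\le R.\tag{17}$$

Extend the given function $y$ to $[-2,-1]$ by the constant $y(-1)$. Use the history
$$s_1=f_0=f_1=\varepsilon,\qquad s_2(t)=\varepsilon^d\big(\tfrac12+\beta y(t/H)\big),$$
with all higher terms zero. It lies in $\mathcal B_{1/2}$. Start the tagged queue empty at time $-W$, with arrival phase law $\gamma$, and let $\nu$ be its law at time 0.

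By (15) and the bound on $\Gamma$, we have $|X(t)-\frac12|\le\beta R$ for all $t\ge0$ when $\varepsilon$ is small. We may therefore substitute (17) into (15). Since $\beta$ is fixed, $F$ is Lipschitz and $\rho/\varepsilon\to1$, this gives (7) for small $\varepsilon$. The assertion for $n$ servers follows in the same way from the last part of Proposition 3. ∎

## 8 Concluding Remarks

With independent local arrival streams, the nonuniqueness proposed in [11] does occur, for every $d\ge2$. It requires both non-Poisson arrivals and non-exponential service. Every fixed point is still doubly exponential, but a large system can stay for an exponentially long time near any of several fractions of queues with a waiting customer.

Our examples use small loads, very bursty input and nearly deterministic service. We have not shown that solutions converge to $\pi^i$ within the region (6), or that this region contains only one fixed point. It remains open whether several fixed points can occur at every load, with few phases, or with renewal arrivals.
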